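# WORST-CASE ENERGY BOUNDS FOR THE HALF-LINEAR DENOISING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The half-linear algorithm of Coll, Duran and Sbert treats a nonconvex restoration energy through a sequence of weighted total variation problems. We ask by what factor the energy it reaches can exceed the global minimum, in the worst case over images of all sizes. We consider denoising, with a small fidelity parameter $\lambda$ and a bounded potential whose derivative decays like $t^{-\beta}$, $\beta>1$. For $\beta\ge3$ the factor has exact order $\lambda^{-(\beta+1)/(\beta+3)}$, which is $\lambda^{-2/3}$ for the potential $t/\sqrt{1+t^2}$. The lower bound comes from a strict local minimizer and holds on an open set of images. For $1<\beta<3$ we obtain upper and lower power bounds that do not match. For every $\beta>1$, starting from the total variation solution raises the order to $\lambda^{-1}$, whereas starting from the total variation solution with parameter $\lambda^{2/3}$ lowers it to $\lambda^{-1/3}$. No finite schedule of smooth nonincreasing weight functions, chosen independently of the image and its size, improves on this last order.

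## 1. Introduction

Variational denoising replaces an observed image $f$ by a minimizer of an energy
$$J(u)=\sum_x\phi(|\nabla u_x|)+\frac\lambda2\|u-f\|^2. \tag{1}$$
The choice $\phi(t)=t$ is the total variation (TV) model [15]. Concave potentials preserve contrast better, but the energy is then no longer convex in general.

Coll, Duran and Sbert [5] write $\phi$ as an infimum of affine functions and obtain the *half-linear algorithm*. It starts at $u^0=f$, and computes $u^n$ by solving a TV problem weighted by the edge detector $\phi'(|\nabla u^{n-1}|)$. Their Theorem 4.1 states that the energies decrease to the energy of a stationary point. It does not compare that point with a global minimizer. They close by suggesting that a continuation strategy be tried.

The same iteration is known as reweighted $\ell^1$ minimization [4], where the first weights are all equal to one, and as local linear approximation [16]. Later work establishes convergence of the iterates under the Kurdyka–Łojasiewicz property [14] and develops certified stopping rules [11]. Stronger guarantees are known when the parameters keep $J$ convex [10], or under statistical assumptions on the data [6]. Worst-case energy guarantees exist for graph-cut methods with pairwise penalties and finitely many gray levels [3, 7]. We know of no earlier worst-case bounds for reweighted TV in the nonconvex regime.

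In this paper we study the largest possible ratio between the limit energy and $\min J$, for $\lambda\le1$ and $\phi'(t)\asymp(1+t)^{-\beta}$ with $\beta>1$. The contributions are the following.

- The ratio is bounded independently of the image size. For $\beta\ge3$ its exact order is $\lambda^{-(\beta+1)/(\beta+3)}$. This covers $\phi_1(t)=t/\sqrt{1+t^2}$, the first potential of [5].
- The lower bound is given by an image on which the edge detector turns a faint texture into long false contours. The result is a strict local minimizer, and the bound survives small perturbations of the data.
- Unit first weights give order $\lambda^{-1}$, as does the worst stationary point. First weights equal to $\lambda^{1/3}$ give order $\lambda^{-1/3}$.
- The order $\lambda^{-1/3}$ is optimal among all finite, image-independent continuation schedules, as defined in Section 2.2.

Section 2 fixes the setting. Section 3 treats the algorithm of [5], and Section 4 treats other starts and continuation. The two longer constructions are in the appendices.

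## 2. The minimization problem

Images are real $N\times N$ arrays, and $\|\cdot\|$ is the Euclidean norm. At the pixel $x=(i,j)$, in column $i$ and row $j$, we put
$$\nabla u_x=(u_{i+1,j}-u_{i,j},\ u_{i,j+1}-u_{i,j}),$$
a difference being zero if it leaves the grid. In [5] the differences are divided by a scale $\alpha$. Rescaling the gray levels reduces that case to ours, with $\lambda\alpha^2$ in place of $\lambda$.

The *stencil* of $x$ consists of $x$ and its forward neighbors. Its *links* join $x$ to those neighbors. Each pixel lies in at most three stencils. We write $\operatorname{div}=-\nabla^T$ and $F(u)=\frac\lambda2\|u-f\|^2$, and we recall that $\|\nabla\|^2\le8$.

### 2.1. Assumptions on the potential function

Throughout, $0<\lambda\le1$ and:

**(H1)** $\phi\in C^1[0,\infty)\cap C^2(0,\infty)$, $\phi(0)=0$, $\phi'(0)=1$, and $\phi'$ is strictly decreasing.

**(H2)** $\phi'(t)\asymp(1+t)^{-\beta}$ for some $\beta>1$.

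The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $\phi$. The assumptions imply (A1)–(A5) of [5], and also
$$\phi(t)\asymp\min\{t,1\},\qquad t\phi'(t)\le\phi(t)\le C. \tag{2}$$
They cover the two bounded potentials of [5]: $\phi_1$, with $\beta=3$, and $\phi_2(t)=t/(1+t)$, with $\beta=2$.

### 2.2. Reweighting schemes

For positive weights $\omega$, let $S(\omega)$ be the unique minimizer of
$$E_\omega(u)=\sum_x\omega_x|\nabla u_x|+F(u).$$
It depends continuously on $(\omega,f)$. Moreover, $u=S(\omega)$ if and only if there is a field $p$ with
$$\lambda(u-f)=\operatorname{div}p,\qquad |p_x|\le\omega_x,\qquad p_x=\omega_x\frac{\nabla u_x}{|\nabla u_x|}\ \text{ if }\nabla u_x\ne0. \tag{3}$$
In particular, $\|u-f\|_\infty\le4\max\omega/\lambda$.

The half-linear map is $\mathcal M(z)=S(\phi'(|\nabla z|))$. Its fixed points are the stationary points of $J$. Concavity of $\phi$ and strong convexity of $E_\omega$ give
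$$J(\mathcal Mz)\le J(z)-\tfrac\lambda2\|\mathcal Mz-z\|^2.$$
Every orbit of $\mathcal M$ is bounded, so its energies decrease to the energy of a fixed point.

A *schedule* is a sequence $g=(g_n)_{n\ge1}$ of positive nonincreasing functions on $[0,\infty)$, of class $C^1$ on $(0,\infty)$, with $g_n=\phi'$ for all large $n$. It may depend on $\phi$ and $\lambda$, but not on $f$ or $N$. It generates
$$u^0=f,\qquad \omega^n=g_n(|\nabla u^{n-1}|),\qquad u^n=S(\omega^n).$$
Finitely many preliminary steps with other potentials, other scales $\alpha$ or other fidelity parameters can all be written in this form. We define
$$R(g,\lambda)=\sup_N\ \sup_{f\text{ nonconstant}}\ \frac{\lim_nJ(u^n)}{\min J}.$$
The algorithm of [5] has $g_n=\phi'$ for every $n$, and we denote its ratio by $R(\lambda)$.

We construct fields satisfying (3) by means of an elementary fact.

**Lemma 2.1.** *Let a set of pixels be connected by a family of links, and let $z$ be supported on that set and have sum zero. Then $z=\operatorname{div}p$ for a field carried by those links, with all components bounded by $\frac12\sum|z_x|$.*

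*Proof.* Choose a spanning tree. Through each of its links send the sum of $z$ over one of the two sides, with the appropriate sign. ∎

## 3. The algorithm started at the data

### 3.1. The main theorem

For $\beta\ge3$ put $r_-=r_+=\dfrac{\beta+1}{\beta+3}$. For $1<\beta<3$ put
$$r_-=\frac{3\beta-1}{3(\beta+1)},\qquad r_+=\frac{3\beta^2-\beta+4}{3(\beta^2+\beta+2)}.$$

**Theorem 3.1.** *Under* (H1)–(H2), *for $0<\lambda\le1$,*
$$c\,\lambda^{-r_-}\le R(\lambda)\le C\,\lambda^{-r_+}.$$
*In particular, $R(\lambda)\asymp\lambda^{-(\beta+1)/(\beta+3)}$ when $\beta\ge3$.*

The upper bound is proved in Section 3.3. The lower bound follows from Theorem 3.5 for small $\lambda$, and from $R\ge1$ otherwise.

### 3.2. A truncation estimate

Fix a global minimizer $v$ of $J$. Put $m=J(v)$ and $V=\{x:|\nabla v_x|>1\}$. By (2),
$$\#V+\sum_{x\notin V}|\nabla v_x|\le Cm. \tag{4}$$
Let $T_H(s)=\max\{-H,\min\{s,H\}\}$. Let $B_H(z)$ be the set of $x$ whose stencil contains a pixel where $|z-v|>H$. For any image $z$ we have $|\nabla T_H(z-v)|\le3H$ and
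$$\nabla T_H(z-v)_x=\Theta_x(\nabla z_x-\nabla v_x), \tag{5}$$
where $\Theta_x$ is diagonal with entries in $[0,1]$, and $\Theta_x=I$ for $x\notin B_H(z)$.

The next proof tests the optimality condition with a truncation, a device borrowed from elliptic equations with $L^1$ data [1].

**Lemma 3.2.** *Let $u=S(\omega)$, where $\omega\le\gamma$ and $\sqrt\lambda\le\gamma\le1$. For every $H\ge1/\gamma$,*
$$\#B_H(u)\le\frac{C\gamma m}{\lambda H},\qquad \sum_{x\notin V\cup B_H(u)}\omega_x|\nabla u_x|\le C\gamma Hm.$$
*Moreover, $F(u)\le C\gamma^2m/\lambda$.*

*Proof.* Let $w=T_H(u-v)$. By (3),
$$\langle p,\nabla w\rangle+\lambda\langle u-v,w\rangle=\lambda\langle f-v,w\rangle\le m+\tfrac\lambda2\|w\|^2,$$
and $\langle u-v,w\rangle\ge\|w\|^2$.

On $V$ we use $p_x\cdot\nabla w_x\ge-3\gamma H$. Off $V$ we use (5). The term $p_x\cdot\Theta_x\nabla u_x$ is nonnegative by (3), and it equals $\omega_x|\nabla u_x|$ off $B_H(u)$. The other term is at least $-\gamma|\nabla v_x|$. Hence (4) gives
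$$\sum_{x\notin V\cup B_H(u)}\omega_x|\nabla u_x|+\tfrac\lambda2\|w\|^2\le C\gamma Hm.$$
Since $\#B_H(u)\le3\|w\|^2/H^2$, the first two claims follow.

Finally take $H=4\gamma/\lambda$. Then $|u-f|\le H$, so $|u-f|\le|w|+|v-f|$ at every pixel. Thus $F(u)\le\lambda\|w\|^2+2m\le C\gamma^2m/\lambda$. ∎

### 3.3. Proof of the upper bound

Let $u^n$ be the iterates of the algorithm of [5]. Put $E_n=E_{\omega^n}(u^n)$ and $E_0=0$. We first bound these weighted energies.

**Lemma 3.3.** *We have $E_1\le C\lambda^{-1/3}m$, and $E_n\le Cn\lambda^{-1/2}m$ for all $n$.*

*Proof.* Let $z=u^{n-1}$ and $H\ge1$. We compare $u^n$ with $y=z-T_H(z-v)$.

By (2), $\omega^n_x|\nabla z_x|\le C$. Therefore $\omega^n_x|\nabla y_x|\le CH$ on $V$. Off $V$, (5) gives
$$\omega^n_x|\nabla y_x|\le C\,\mathbf 1_{B_H(z)}(x)+|\nabla v_x|.$$
At every pixel $y$ lies between $z$ and $v$, so $F(y)\le F(z)+F(v)\le E_{n-1}+m$. Consequently,
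$$E_n\le E_{\omega^n}(y)\le E_{n-1}+C\big(Hm+\#B_H(z)\big).$$
For $n=1$ we have $\#B_H(f)\le6m/(\lambda H^2)$, and we take $H=\lambda^{-1/3}$. For $n\ge2$ we use Lemma 3.2 with $\gamma=1$ and $H=\lambda^{-1/2}$. ∎

The weighted energy underestimates $J$ where the weights are small. To count those pixels, let
$$K_n(s)=\#\{x\notin V:|\nabla u^n_x|>s\}.$$

**Lemma 3.4.** *Let $n_0\in\{0,1\}$, $\sigma\ge1$ and $\lambda\sigma^{\beta-1}\le1$. Then*
$$\lim_nJ(u^n)\le CK_{n_0}(\sigma)+C\lambda^{-1/2}\sigma^{(\beta-1)/2}m.$$

*Proof.* Let $1\le s\le\sigma$. A pixel counted in $K_n(s)$ but not in $K_{n-1}(2s)$ satisfies
$$\omega^n_x|\nabla u^n_x|\ge s\phi'(2s)\ge cs^{1-\beta}.$$
Lemma 3.2 with $\gamma=1$ and $H=(\lambda s^{\beta-1})^{-1/2}\ge1$ yields
$$K_n(s)-K_{n-1}(2s)\le C\Big(\frac1{\lambda H}+Hs^{\beta-1}\Big)m\le C\lambda^{-1/2}s^{(\beta-1)/2}m.$$
Let $\nu=\lfloor\log_2\sigma\rfloor$. Sum this inequality over $n=n_0+j$ and $s=2^{-j}\sigma$, for $1\le j\le\nu$. The series is geometric because $\beta>1$, so
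$$K_{n_0+\nu}(2)\le K_{n_0}(\sigma)+C\lambda^{-1/2}\sigma^{(\beta-1)/2}m.$$

In the next step the weights are at least $\phi'(2)$, except at no more than $K_{n_0+\nu}(2)+\#V$ pixels. Since $\phi$ is bounded,
$$J(u^{n_0+\nu+1})\le C\big(K_{n_0+\nu}(2)+m+E_{n_0+\nu+1}\big).$$
We conclude by Lemma 3.3, the bound $\nu+2\le C\sigma^{(\beta-1)/2}$, and the decrease of the energies. ∎

Let $\tau\ge1$. If $|\nabla f_x|>\tau$, then $|\nabla v_x|>1/2$ or $|\nabla(f-v)_x|>\tau/2$. Hence
$$K_0(\tau)\le C\big(1+\lambda^{-1}\tau^{-2}\big)m. \tag{6}$$
For $\beta\ge3$, apply Lemma 3.4 with $n_0=0$ and $\sigma=\lambda^{-1/(\beta+3)}$. Both terms are at most $C\lambda^{-r_+}m$.

For $1<\beta<3$ we have $1/2<r_+<1$. Take $n_0=1$ and
$$\sigma=\lambda^{-(2r_+-1)/(\beta-1)},\qquad \tau=\lambda^{-(1-r_+)/2}.$$
By (6) and Lemma 3.3,
$$K_1(\sigma)\le K_0(\tau)+\frac{E_1}{\sigma\phi'(\tau)}\le C\big(\lambda^{-r_+}+\lambda^{-1/3}\tau^\beta\sigma^{-1}\big)m.$$
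The definition of $r_+$ gives $\lambda^{-1/3}\tau^\beta\sigma^{-1}=\lambda^{-r_+}$, and also $\lambda^{-1/2}\sigma^{(\beta-1)/2}=\lambda^{-r_+}$. Lemma 3.4 completes the proof of the upper bound. ∎

**Remark 1.** The proof shows that the upper bound already holds after $O(1+\log(1/\lambda))$ reweightings, whatever the size of the image.

### 3.4. Stable false contours

**Theorem 3.5.** *Assume* (H1)–(H2). *For every sufficiently small $\lambda$ there are arbitrarily large images $f$ such that $u=\mathcal M(f)$ is a fixed point of $\mathcal M$ and a strict local minimizer of $J$, and*
$$J(u)\ge c\,\lambda^{-r_-}\min J.$$
*For all data in a neighborhood of $f$, the algorithm started at those data also satisfies $\lim_nJ(u^n)\ge c\,\lambda^{-r_-}\min J$.*

The proof is in Appendix A. We describe the idea for $\beta\ge3$.

The image has one blurred edge of height $H$. Beside it lie about $H/h$ comb-shaped curves, across which $f$ alternately rises and falls by about $h\ll H$. The weights on these curves are about $h^{-\beta}$, so a level line can afford to follow a curve that is $h^\beta$ times longer than the edge. The first step turns the alternating texture into a monotone staircase with the same jump sizes, and the next step reproduces it.

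Per unit length of the edge, the staircase costs about $Hh^{\beta-1}$. Erasing the texture and sharpening the edge costs about $1+\lambda Hh^{\beta+1}+\lambda H^3$. The weights can resist the fidelity term as long as $\lambda H^2h^{\beta-1}\lesssim1$. These relations lead to $H=h^2$ and $h=\lambda^{-1/(\beta+3)}$.

**Remark 2.** It is argued in [5, Remark 3] that convergence to a saddle point is unlikely. By Theorem 3.5, avoiding saddle points would not remove the lower bound.

## 4. Other starts and continuation

Let $g^\gamma$ be the schedule with $g_1\equiv\gamma$ and $g_n=\phi'$ for $n\ge2$. It runs the half-linear algorithm from the TV solution with fidelity parameter $\lambda/\gamma$.

**Theorem 4.1.** *Assume* (H1)–(H2) *and $0<\lambda\le1$.*

i) *Every stationary point $u$ satisfies $J(u)\le C\lambda^{-1}\min J$, and $R(g^1,\lambda)\asymp\lambda^{-1}$.*

ii) *The TV solution $u$ with fidelity parameter $\lambda^{2/3}$ satisfies $J(u)\le C\lambda^{-1/3}\min J$. Hence $R(g^\gamma,\lambda)\le C\lambda^{-1/3}$ for $\gamma=\lambda^{1/3}$.*

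*Proof.* i) Apply Lemma 3.2 with $\omega=\phi'(|\nabla u|)$ and $\gamma=H=1$. Off $V\cup B_1(u)$ we have $|\nabla u_x|\le4$, so $\omega_x\ge\phi'(4)$, and these pixels contribute at most $Cm$ to $J(u)$. The remaining pixels and $F(u)$ contribute at most $Cm/\lambda$.

For the lower bound, let $N=2$, and let $f$ equal $1/(2\lambda)$ at one pixel and zero elsewhere. Let $\bar f$ be its mean. Lemma 2.1 gives $\lambda(\bar f-f)=\operatorname{div}p$ with $|p|<1$. Thus $S(1)=\bar f$, which is a fixed point of $\mathcal M$. But $J(\bar f)=3/(32\lambda)$, whereas $J(f)\le C$.

ii) Apply Lemma 3.2 with $\omega\equiv\gamma=\lambda^{1/3}$ and $H=1/\gamma$. It gives
$$J(u)\le C\,\#\big(V\cup B_H(u)\big)+\sum_{x\notin V\cup B_H(u)}|\nabla u_x|+F(u)\le C\Big(\frac{\gamma^2}\lambda+\frac1\gamma\Big)m,$$
and both terms in the last parenthesis equal $\lambda^{-1/3}$. ∎

Since $r_->1/3$, one retuned TV problem has a better worst-case order, measured in the nonconvex energy itself, than the whole algorithm of [5]. Further continuation cannot improve that order.

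**Theorem 4.2.** *Under* (H1)–(H2), *every schedule $g$ satisfies $R(g,\lambda)\ge c\,\lambda^{-1/3}$ for $0<\lambda\le1$, with $c$ independent of $g$.*

The proof is in Appendix B. Table 1 collects the results.

| Method | $\phi_1$ | $\phi_2$ |
|---|---|---|
| Unit first weights, or worst stationary point | $1$ | $1$ |
| Algorithm of [5] | $2/3$ | between $5/9$ and $7/12$ |
| Best schedule | $1/3$ | $1/3$ |

Table 1. The exponent of $1/\lambda$ in the worst-case energy ratio.

**Remark 3.** The homotopy $(1-\theta)t+\theta\phi(t)$, started at $\theta=0$ in the spirit of graduated nonconvexity [2, 13], has ratio of order $\lambda^{-1}$. All its potentials have slope one at zero, so it never leaves the constant image in the example of Theorem 4.1.

## 5. Conclusions

For denoising with $\phi_1$, the half-linear algorithm can miss the minimum energy by a factor of order $\lambda^{-2/3}$, and by no more. Its start at the data is better in the worst case than the usual start with unit weights. The best finite schedule in our class has order $\lambda^{-1/3}$, and it differs from the original algorithm only in its first step.

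The exponent for $1<\beta<3$ remains undetermined, and we have not treated unbounded potentials or deconvolution. The images used for Theorem 4.2 are finely tuned, so that theorem says nothing about randomly perturbed data or schedules adapted to the image. Finally, our bounds concern the energy and do not rank the methods by visual quality.

## Appendix A. Proof of Theorem 3.5

**Step 1. Parameters.** Define $h$ and $H$ by
$$H=h^{\min\{2,(\beta+1)/2\}},\qquad \lambda Hh^{\beta+1}=1.$$
Then $H\le h^2$, $\lambda H^3\le1$ and $Hh^{\beta-1}=\lambda^{-r_-}$. Put
$$k=\lfloor\varepsilon H/h\rfloor,\qquad L=\lfloor\varepsilon h^\beta\rfloor,\qquad d=10L+\lceil\lambda^{-1/2}\rceil .$$
We choose first $\varepsilon$ small depending on $\phi$, then $\lambda$ small, and finally an integer $Q$ large. In this appendix $c$ and $C$ do not depend on $\varepsilon$, $\lambda$ or $Q$.

For small $\lambda$ we have $2\le k\le H\le L$, and
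$$\lambda HL\le\varepsilon,\qquad \lambda h^2kL\le1,\qquad \lambda k^2hd\le12\varepsilon^2. \tag{7}$$
The last inequality uses $\lambda H^2h^{\beta-1}=H/h^2\le1$ and $\lambda^{1/2}H^2/h=(\lambda H^3)^{1/2}(H/h^2)^{1/2}\le1$.

**Step 2. Geometry.** Let $N=6(Q^3+Q^2)$. Divide the rows into consecutive blocks of six, indexed by $q\ge1$. For $1\le l\le k$ put
$$a_{l,q}=\lceil1/\lambda\rceil+l\,\big(d+(q-Q^3)_+\big).$$
These numbers are less than $N/4$ for large $Q$. Blocks with $q<Q^3$ are called *regular*. The remaining blocks have negligible energy, and serve to make the configuration stable.

On the six rows $j$ of block $q$, let $\zeta_l(j)-a_{l,q}$ take the values
$$0,\ 0,\ L,\ L-1,\ 0,\ 0.$$
Put $\zeta_0=0$ and $\zeta_{k+1}=N$. The comb-shaped curves $\zeta_l$ divide the image into the regions
$$U_l=\{(i,j):\zeta_l(j)<i\le\zeta_{l+1}(j)\},\qquad 0\le l\le k.$$
The *cell* $Z_{l,q}$ is the part of $U_l$ in block $q$. On block $q$ define
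$$\rho(i,j)=\Big(\min_l|i-a_{l,q}|-2L\Big)_+ .$$

Call a stencil an *edge stencil* if it meets more than one region, and *flat* otherwise. Since $k\le L$ and $d\ge10L$, an edge stencil meets exactly two consecutive regions, and $\rho$ vanishes on it. Each cell meets at most $CL$ edge stencils and has at most $CL$ pixels with $\rho\le H+1$.

Call a flat stencil *good* if it lies in one block or if $\rho$ vanishes on it. We claim that each cell is connected by links of good stencils.

Number the rows of its block from 1 to 6. In an odd row, the stencil of each pixel of the cell lies in the cell, unless $i=\zeta_{l+1}(j)<N$. These stencils connect the cell within each of the pairs of rows $(1,2)$, $(3,4)$ and $(5,6)$, apart from at most three pixels: the first pixel of row 4 and the last pixels of rows 2 and 6. Each of these is joined to its neighbor in the row by a link of a good stencil; in row 6 this is because $\rho=0$ there. The three pairs are joined along any column where $\rho>0$. This proves the claim.

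Such a column also joins the cell to the one in the next block. Hence each region $U_l$ is connected by links of flat stencils.

**Step 3. The images.** We shall choose jumps $h=h_1\ge\dots\ge h_k>0$ and real numbers $t_{l,q}$. Put $u_0=b_0=0$ and
$$u_l=h_1+\dots+h_l,\qquad b_l=h_1-h_2+\dots+(-1)^{l-1}h_l.$$
Then $0\le b_l\le h$ and $b_l\le u_l\le kh\le H$. Define
$$u=u_l\ \text{ on }U_l,\qquad f=b_l+T_\rho(t_{l,q}-b_l)\ \text{ on }Z_{l,q}.$$
Thus $f$ equals $b_l$ near the curves, and moves toward $t_{l,q}$ with slope at most one. Whatever the choices,
$$|\nabla f|=|\nabla u|\ \text{ on edge stencils},\qquad |\nabla f|\le1\ \text{ on good stencils}. \tag{8}$$

Let $p^e=\phi'(|\nabla u|)\nabla u/|\nabla u|$ on edge stencils and $p^e=0$ elsewhere. We shall arrange that every cell $Z$ is balanced:
$$\lambda\sum_Z(u-f)=\sum_Z\operatorname{div}p^e. \tag{9}$$

*Inner cells of regular blocks.* In a regular block, the flux of $p^e$ through the curve $\zeta_l$ is $W(h_l)$, where
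$$W(s)=(2L+2)\phi'(s)+2\sqrt2\,\phi'(\sqrt2s)\asymp L(1+s)^{-\beta}.$$
No flux crosses the top or bottom of the block. Set $t_{l,q}=0$ for $1\le l<k$. Then (9) reads
$$W(h_{l+1})=W(h_l)+\lambda\sum_{Z_{l,q}}(u_l-f).$$
The right side depends only on $h_1,\dots,h_l$, so we use this equation to define $h_{l+1}$.

By induction $0\le f\le b_l\le u_l$ on the cell, so the increment lies in $[0,6\lambda khd]$. By (7) the increments add up to at most $72\varepsilon^2$. This is less than $W(h)\asymp\varepsilon$ when $\varepsilon$ is small. Since $W$ is continuous and strictly decreasing, with $W(0)>2$, the equation has a solution $h_{l+1}\in(0,h_l]$. Moreover $W(h_l)\le2W(h)$ for all $l$, whence $h_l\ge ch$ and $L\phi'(h_l)\le C\varepsilon$. It follows that
$$\sum_Z|\operatorname{div}p^e|\le C\varepsilon\quad\text{for every cell }Z. \tag{10}$$

*All other cells.* The left side of (9) is continuous in $t=t_{l,q}$. Its limits as $t\to\pm\infty$ are
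$$\lambda(u_l-b_l)\,\#Z\mp\lambda\sum_Z\rho.$$
We have $\sum_Z\rho\ge c(\#Z)^2$, $\#Z\ge\lambda^{-1/2}$ and $0\le u_l-b_l\le\lambda^{-1/3}$. So for small $\lambda$ the left side takes all values in an interval $[-c,c]$. By (10), some $t$ satisfies (9) if $\varepsilon$ is small.

We also claim that
$$\lambda\sum_Z|u-f|\le C\varepsilon\quad\text{for every cell }Z. \tag{11}$$
If $t\le u_l$, then $f\le u$ on $Z$, and (11) follows from (9) and (10). If $t>u_l$, then $u-f$ is positive only where $\rho<H$, and it is at most $H$ there. Thus $\lambda\sum_Z(u-f)_+\le C\lambda HL\le C\varepsilon$, and (9) and (10) bound the negative part.

**Step 4. The algorithm stops at $u$.** On each cell, $\lambda(u-f)-\operatorname{div}p^e$ has sum zero and $\ell^1$ norm at most $C\varepsilon$. By Lemma 2.1 it is the divergence of a field $p'$ carried by good stencils, with $|p'|\le C\varepsilon\le\phi'(1)/2$.

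By (8), the field $p=p^e+p'$ satisfies (3) both for $\omega=\phi'(|\nabla f|)$ and for $\omega=\phi'(|\nabla u|)$. Therefore
$$\mathcal M(f)=u=\mathcal M(u).$$

**Step 5. Energies.** Counting edge stencils gives $J(u)\ge cQ^3kL$.

Define a competitor $y$ as follows. On regular blocks, $y=0$ for $i\le a_{k,q}+2L$ and $y=u_k$ for larger $i$. On the other blocks, $y=u$. By (11), those other blocks and their interface with the regular ones cost at most $C_\lambda Q^2$, with $C_\lambda$ independent of $Q$.

Consider a regular block. Its jump costs at most $C$. On the cells with $l\ge1$, to the left of the jump, we have $0\le f\le h$, and $f\ne0$ at no more than $CkL$ pixels. These pixels cost at most $C\lambda h^2kL\le C$.

For $l\in\{0,k\}$ we have $|t_{l,q}-u_l|<1$. Otherwise $|f-u_l|\ge1$ at all pixels of the cell with $\rho\ge H+1$. There are more than $1/\lambda$ such pixels, which contradicts (11). Hence $|f-y|=|f-u|<1$ on $Z_{0,q}$ and on the part of $Z_{k,q}$ where $\rho\ge H+1$. By (11), these pixels cost at most $C$.

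There remain at most $CH$ pixels of $Z_{k,q}$ with $0<\rho<H+1$. They cost at most $C\lambda H^3\le C$.

Thus $J(y)\le CQ^3$ for large $Q$, and
$$J(u)/J(y)\ge ckL\ge c\,\varepsilon^2\lambda^{-r_-}. \tag{12}$$

**Step 6. Strict local minimality.** By (3),
$$J(u+w)-J(u)=\sum_x\big[\phi(|\nabla u_x+\nabla w_x|)-\phi(|\nabla u_x|)-p_x\cdot\nabla w_x\big]+\tfrac\lambda2\|w\|^2.$$
On flat stencils $|p|\le1/2$, and $\phi(|\cdot|)$ is $C^2$ away from zero. For small $w$, therefore,
$$J(u+w)-J(u)\ge\frac14\sum_{\rm flat}|\nabla w_x|-\Lambda\sum_{\rm edge}|\nabla w_x|^2+\frac\lambda2\|w\|^2,$$
where $\Lambda$ does not depend on $Q$.

Write $w=\bar w+w'$, where $\bar w$ is the mean of $w$ on each region. By the connectivity of the regions, $\sum_{\rm flat}|\nabla w_x|\ge\eta\|w'\|$ for some $\eta>0$ independent of $w$. Every region has at least $Q^4$ pixels, while there are at most $CkLQ^3$ edge stencils. Hence
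$$\sum_{\rm edge}|\nabla w_x|^2\le\frac{CkL}{Q}\|\bar w\|^2+16\|w'\|^2.$$
Fix $Q$ so large that $\Lambda CkL/Q\le\lambda/4$. For small $w$ the term $\frac\eta4\|w'\|$ absorbs $16\Lambda\|w'\|^2$. We obtain $J(u+w)\ge J(u)+\frac\lambda4\|w\|^2$.

**Step 7. Perturbed data.** We use the standard capture argument for descent methods; compare [12]. Write $J_{f'}$ and $\mathcal M_{f'}$ for the energy and the map with data $f'$.

Choose $\delta_1>0$ such that $u$ is the only minimizer of $J$ on the closed ball $\bar B(u,\delta_1)$. By continuity, there is $\delta_0\in(0,\delta_1)$ such that $\mathcal M_{f'}$ maps $B(u,\delta_0)$ into $B(u,\delta_1)$ for all $f'$ near $f$.

For $f'$ close enough to $f$, the first iterate $\mathcal M_{f'}(f')$ lies in $B(u,\delta_0)$, and its energy is below the minimum of $J_{f'}$ on the shell $\delta_0\le\|z-u\|\le\delta_1$. Since the energies decrease, all later iterates stay in $B(u,\delta_0)$.

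As $f'\to f$, the infimum of $J_{f'}$ on this ball tends to $J(u)$, and $J_{f'}(y)\to J(y)$. So (12) persists for the limit energy, with half the constant. Since $\varepsilon$ depends only on $\phi$, the theorem is proved. ∎

## Appendix B. Proof of Theorem 4.2

We construct a blurred edge of width about $\lambda^{-1/3}$ that the schedule never sharpens.

Let $P$ be the Laplacian matrix of the path with $k$ vertices. Its eigenvalues are $4\sin^2(\pi j/2k)$ for $0\le j<k$. Consecutive values of $k$ have no nonzero eigenvalue in common. We can therefore choose $k\in\{\lceil\lambda^{-1/3}\rceil+1,\lceil\lambda^{-1/3}\rceil+2\}$ so that $1$ is not an eigenvalue of $-\lambda^{-1}\phi''(1)P$.

Let $N=2M+k-1$. Consider images that do not depend on the row, are constant on the first $M$ and on the last $M$ columns, and have $k$ positive increments in between. Suppose that $f$ and $u^{n-1}$ have this form, with increment vectors $t^0$ and $t^{n-1}$.

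Define a horizontal field $p$ equal to $g_n(t^{n-1}_i)$ at the $i$-th increment, and decreasing linearly to zero across each constant part. Since $g_n$ is nonincreasing, $|p|\le\omega^n$. The image $f+\lambda^{-1}\operatorname{div}p$ is constant on the same two parts, and its increments are
$$t^n=t^0-\lambda^{-1}P_\delta\,g_n(t^{n-1}),\qquad P_\delta=P+\delta(e_1e_1^T+e_ke_k^T),\qquad\delta=1/M, \tag{13}$$
where $g_n$ acts componentwise. If these increments are positive, (3) shows that this image is $u^n$.

We claim that, for small $\delta$, (13) has a solution with $t^n\in[1/2,2]^k$ for all $n\ge0$. We use the implicit function theorem in a sequence space, as in Irwin's proof of the stable manifold theorem [9]; see also [8].

Only finitely many different functions $g_n$ occur. Hence
$$\Psi(\delta,t)=\big(t^n-t^0+\lambda^{-1}P_\delta\,g_n(t^{n-1})\big)_{n\ge1}$$
is a $C^1$ map between spaces of bounded sequences, near $\delta=0$ and the constant sequence $t=\mathbf 1$. It vanishes at that point, because $P$ annihilates constant vectors. It suffices to show that its derivative in $t$ has a bounded right inverse there.

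Along an eigenvector of $P$ with eigenvalue $\theta$, the linearized equation is
$$y_n-y_0-\mu_ny_{n-1}=z_n\quad(n\ge1),\qquad \mu_n=-\theta g_n'(1)/\lambda\ge0.$$
There is $n_0$ such that $\mu_n=\mu\ne1$ for all $n>n_0$.

If $\mu<1$, take $y_0=0$ and solve forward. If $\mu>1$, solve the equations with $n>n_0$ by
$$y_n=-\sum_{j\ge1}\mu^{-j}(y_0+z_{n+j})\qquad(n\ge n_0).$$
The first $n_0$ equations give $y_{n_0}=ay_0$ plus a linear function of $z_1,\dots,z_{n_0}$, and $a\ge1$ because all $\mu_n\ge0$. Equating the two expressions for $y_{n_0}$ determines $y_0$, since its coefficient is $a+1/(\mu-1)>0$. In both cases $y$ is a bounded linear function of $z$. This proves the claim.

Take $M$ large, and let $f$ have the increments $t^0$ just found. Then
$$J(u^n)\ge Nk\,\phi(1/2)\qquad\text{for every }n.$$
Now consider the image that equals $f$ on the last $M$ columns, and equals the first value of $f$ elsewhere. It has one jump in each row, so its energy is at most
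$$N\Big(C+\frac\lambda2\,k\,(2k)^2\Big)\le CN.$$
Therefore $R(g,\lambda)\ge ck\ge c\lambda^{-1/3}$. ∎
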